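# Minimax Regret Treatment Choice with an Unknown Response Rate

Claude

*Autonomous unpublished manuscript*

**Abstract**

If a fraction $1-p$ of outcomes is missing, no method of choosing between two treatments can guarantee regret below $(1-p)/2$. Stoye (2007) showed that a finite sample attains this floor, using a rule that is tuned to $p$. This paper asks whether someone who only counts nonrespondents can do as well as someone who knows $p$, whatever its value. There are three answers. (i) With a fixed number $N$ of respondents she cannot, and the unavoidable loss is of exact order $1/N$. (ii) With sequential sampling she can: one simple procedure attains the floor exactly for all $p\in(0,1)$ at once. (iii) Ignorance of $p$ then costs only sample size. As $p\to1$, the smallest possible upper limit of this cost, counted in expected additional nonrespondents, is twice Catalan's constant, or about 1.83. All lower bounds allow for adaptive sample designs.

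**Keywords.** Minimax regret, missing data, partial identification, adaptation, sequential analysis.

## 1 Introduction

A planner runs an experiment in order to choose one of two treatments for a population. A fraction $p$ of the people she approaches take part, and the others may respond to treatment in any way. Because of them, even an infinite sample leaves her with worst-case regret of $(1-p)/2$. I call this number the *floor*. Stoye (2007) found that the floor is reached at a finite sample size. To reach it, the probability of choosing a treatment must react to the observable treatment effect at exactly the right rate, and that rate depends on $p$.

For unknown $p$, Stoye (2007, section 2.5) maximizes regret over $p$ as well. Only the lowest conceivable response rate then matters. If that rate is zero, it is optimal to toss a coin, even after 99 of 100 subjects responded. Yet $p$ is identified as soon as nonrespondents are counted. This suggests a more demanding question: *Is there one procedure that is minimax regret for every $p$ simultaneously, and what does it cost?*

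I show the following.

- With $N$ respondents there is no such procedure. Estimating $p$ loses at most $1/(2N)$, uniformly in $p$, and this order cannot be improved.
- Sequential sampling removes the loss entirely. Count the respondents who precede the first nonrespondent, and continue until one treatment leads by that count. Maximal regret is then exactly $(1-p)/2$ for every $p$.
- A planner who knows $p$ must approach about $p/(1-p)^2$ subjects to reach the floor. Not knowing $p$ adds $(2K+o(1))/(1-p)$ subjects as $p\to1$, where $K$ is Catalan's constant. I give a procedure with this cost and prove that no smaller constant is possible.

The closest exact results are due to Manski (2007), Stoye (2007, 2012), Yata (2021), and Montiel Olea, Qiu, and Stoye (2026a). Their finite sample rules are calibrated to a given degree of partial identification. The last paper also proposes to compare rules by *profiled regret*, that is, by maximal regret as a function of an identified parameter. In that language, I profile over everything but $p$ and find a procedure whose profile is lowest at every point. Christensen, Moon, and Schorfheide (2022) and Montiel Olea, Qiu, and Stoye (2026b) allow for estimated bounds and obtain first-order asymptotic optimality. Adusumilli (2022) studies minimax regret stopping under point identification.

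The pattern of the results has a classical precedent. No fixed sample test of a normal mean has nontrivial power that is free of the variance (Dantzig 1940), but a two-stage test does (Stein 1945). The cost of an unknown variance in sequential estimation was studied by Simons (1968), Hall (1981), and Woodroofe (1985). I borrow Hall's use of three stages, along with inverse sampling (Haldane 1945) and Wald's (1947) sequential test.

Section 2.1 describes the problem. Sections 2.2 and 2.3 treat fixed and sequential samples, and section 2.4 determines the cost in sample size. Section 3 concludes. Proofs are in the appendix.

## 2 Analysis of the Adaptation Problem

### 2.1 Setup and Notation

Each member of the population has potential outcomes $Y_0,Y_1\in\{0,1\}$ and a response indicator $Z$. Write
$$p\equiv\Pr(Z=1)\in(0,1),\qquad \lambda\equiv\frac p{1-p},\qquad \mu_{tz}\equiv\mathbb E(Y_t\mid Z=z),\qquad \Delta\equiv\mu_{11}-\mu_{01}.$$
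The four means are unrestricted.

Subjects are drawn independently, one at a time. A subject with $Z=0$ is recorded as a *blank*. A respondent is assigned a treatment, and her outcome is observed. She casts the *vote* $+1$ if she succeeds under treatment 1 or fails under treatment 0, and $-1$ otherwise.

A *procedure* $\delta$ specifies how respondents are assigned, when sampling stops, and which treatment is adopted. All three may depend on past observations and on an independent randomizing variable $U$. Sampling must stop with probability one. Let $\tau$ be the number of subjects approached, $n$ the number of respondents among them, and $S$ the sum of their votes. Let $D=1$ if treatment 1 is adopted and $D=-1$ otherwise, and write $h\equiv\mathbb ED$.

Regret is $\max_t\mathbb EY_t$ minus the expected outcome of the adopted treatment. The treatment effect is $p\Delta+(1-p)(\mu_{10}-\mu_{00})$. Maximizing regret over $(\mu_{00},\mu_{10})$ therefore gives
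$$\frac{1-p}2\max\{(1+\lambda\Delta)(1-h),\ (1-\lambda\Delta)(1+h)\}.\tag{1}$$
Let $\overline R(\delta,p)$ and $C(\delta,p)$ be the suprema of regret and of $\mathbb E\tau$ over all states with response rate $p$. Setting $\Delta=0$ in (1) shows that $\overline R(\delta,p)\ge(1-p)/2$. I say that $\delta$ *attains the floor* at $p$ if equality holds, and that it is *uniformly minimax* if it does so at every $p\in(0,1)$.

Three remarks delimit the scope of the analysis.

- The procedures that I construct assign treatments by fair coin tosses. Their votes $X_1,X_2,\dots$ are i.i.d. with mean $\Delta$ and independent of the pattern of blanks. The lower bounds do not restrict the design.
- Outcomes in $[0,1]$ are covered by Schlag's (2006) device of replacing an outcome $y$ with a Bernoulli($y$) draw.
- The procedures keep their guarantees if attrition occurs after the coin toss, at rates that differ by treatment. Let $p$ then be the average response rate and $\Delta$ the mean vote. If $\pi_\pm=p(1\pm\Delta)/2$ are the probabilities that a subject votes $\pm1$, the treatment effect is bounded by $2\pi_+-1$ and $1-2\pi_-$. These bounds equal $p\Delta\mp(1-p)$, so (1) is unchanged.

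### 2.2 Treatment Rules for Fixed Samples

Let $N$ be odd, and let $\mathcal D_N$ contain the procedures that stop no later than the $N$th respondent. The value of the problem with known $p$ is $V_N(p)\equiv\inf_{\delta\in\mathcal D_N}\overline R(\delta,p)$.

Let $\beta_j$ be the expected absolute value of a sum of $j$ fair signs. Then $\beta_1=1$, $\beta_j$ increases along odd $j$, $\beta_j\le\sqrt j$, and $\beta_j\sim\sqrt{2j/\pi}$. For $0<c\le\beta_N$, define the rule $\delta^c$ as follows.

- If $c\le1$, follow the first vote with probability $c$, and otherwise toss a fair coin.
- If $\beta_j<c\le\beta_{j+2}$ with $j$ odd, follow the majority of either the first $j$ or the first $j+2$ votes. Choose between the two at random so that the corresponding $\beta$ has mean $c$.

**Lemma 1** *The value $V_N(p)$ is achieved by $\delta^c$ with $c=\min\{\lambda,\beta_N\}$. It equals $(1-p)/2$ iff $\lambda\le\beta_N$.*

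The value is from Stoye (2007), and the use of a random subsample is from Stoye (2012). A short proof is included.[^1]

[^1]: Coin tossing matters here. Stoye (2007) states his result for stratified samples as well, but it does not carry over. Take two subjects per treatment, $p=3/5$, and $(\mu_{01},\mu_{11},\mu_{00},\mu_{10})=(0,0.1,1,0)$. The empirical success rule prescribed there has regret $0.34\times0.595>1/5$.

Now let $p$ be unknown, and let $M$ be the number of blanks that precede the $N$th respondent. The *plug-in rule* $\hat\delta$ applies $\delta^c$ with $c=\min\{N/M,\beta_N\}$, where $N/0\equiv\infty$.

**Theorem 2**

*(i) For every odd $N$ and every $p$,*
$$\overline R(\hat\delta,p)-V_N(p)\le\frac1{2N}.$$

*(ii) For all sufficiently large odd $N$ and every $\delta\in\mathcal D_N$,*
$$\sup_p\{\overline R(\delta,p)-V_N(p)\}\ge\frac1{4000N}.$$

*(iii) For every $N$ and every $\delta\in\mathcal D_N$, the response rates at which $\delta$ attains the floor have no accumulation point in $(0,1)$.*

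Thus the loss from estimating $p$ is of smaller order than the estimation error, but it never disappears. If $p\le1/2$ is known, a single respondent suffices to attain the floor. If $p$ is only known to lie in some interval, however short, no fixed number of respondents attains it throughout that interval.

### 2.3 Sequential Treatment Rules

A *race to $b$* reads votes until their sum equals $\pm b$ and then adopts the leading treatment. A race to 0 is a coin toss. For $x\ge0$, let $\langle x\rangle$ denote $x$ rounded at random to an adjacent integer, with mean $x$. The benchmark with known $p$ is as follows.

**Lemma 3** *Let $r$ be the fractional part of $\lambda$. Among procedures that attain the floor at $p$, the smallest value of $C(\delta,p)$ is*
$$C^*(p)\equiv\frac{\lambda^2+r(1-r)}p=\frac p{(1-p)^2}+\frac{r(1-r)}p.$$
*It is achieved by a race to $\langle\lambda\rangle$.*

The winning margin need only equal $\lambda$ on average. The blanks supply a random variable with that mean.

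**Definition 1** *Let $G$ be the number of respondents before the first blank. From the first blank onward, procedure $\delta^*$ stops as soon as the sum of all votes cast equals $\pm G$. It adopts the leading treatment, tossing a coin if $G=0$.*

**Theorem 4** *The procedure $\delta^*$ is uniformly minimax. For every $p\in(0,1)$,*
$$\overline R(\delta^*,p)=\frac{1-p}2,\qquad C(\delta^*,p)=\frac{1+p}{(1-p)^2}.$$

This result involves no approximation and no tuning parameter. A planner who knows $p$ and has infinitely many observations cannot obtain a better guarantee.

In particular, $\delta^*$ is minimax regret in the sense of Stoye (2007, section 2.5) for all intervals of response rates in $(0,1)$ at once. If the interval extends down to zero, the no-data rule is minimax regret as well. But that rule has $\overline R=1/2$ at every $p$, so $\delta^*$ improves on its guarantee everywhere.

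### 2.4 Optimal Sample Size

When few data are missing, $\delta^*$ approaches about twice as many subjects as the benchmark. Almost all of this excess can be avoided. I measure it by
$$P(\delta,p)\equiv(1-p)\,[C(\delta,p)-C^*(p)],$$
which is the increase in the worst-case expected number of blanks.

Let $G_i$ be the $i$th *gap*, that is, the number of respondents between blanks $i-1$ and $i$. Write $\Gamma_j\equiv G_1+\dots+G_j$. The next procedure averages nearly all gaps that arrive during the race and keeps the average exactly unbiased.

**Definition 2** *Procedure $\delta^{**}$ has three stages. It approaches subjects only when it needs a vote or a gap that has not yet been observed.*

1. *Let $m$ be the smallest $j\ge2$ with $\Gamma_j\le j^3$. Set $\varepsilon\equiv m^{-1/4}$ and $a\equiv\lfloor(1-\varepsilon)m^2\rfloor$.*
2. *Run a race to $a$ on $X_1,X_2,\dots$, and let $\sigma$ be the number of votes it reads. Set*
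$$k\equiv\max\{m,\lfloor(1-\varepsilon)\sigma/m^2\rfloor\},\qquad B\equiv\Big\langle\frac{\Gamma_{m+k}-\Gamma_m}k\Big\rangle.$$
3. *If $B\ge a$, extend that race to a race to $B$. Otherwise run a new race to $B$ on $X_{\sigma+1},X_{\sigma+2},\dots$. Adopt the winner.*

Let $K\equiv\sum_{j\ge0}(-1)^j/(2j+1)^2=0.9159\ldots$ be Catalan's constant.

**Theorem 5**

*(i) Suppose that $\delta$ attains the floor throughout an open interval on which $C(\delta,\cdot)$ is locally bounded. Then $C(\delta,p)\ge1/(1-p)^2$ on that interval.*

*(ii) If $\delta$ attains the floor for all $p$ sufficiently close to 1, then $\limsup_{p\to1}P(\delta,p)\ge2K$.*

*(iii) The procedure $\delta^{**}$ is uniformly minimax, and $\lim_{p\to1}P(\delta^{**},p)=2K$.*

The constant arises as follows. If a procedure attains the floor, its winning margin $DS$ is an unbiased estimator of $\lambda$ in the least favorable state. Its expected number of respondents there is $\lambda^2$ plus the variance of this estimator.

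An efficient race lasts for about $\lambda^2T$ votes, where $T$ is the exit time of standard Brownian motion from $[-1,1]$. Each respondent brings Fisher information of about $\lambda^{-3}$ on $\lambda$. The variance is therefore about $\lambda\,\mathbb E(1/T)$, and $\lambda$ respondents come with one blank on average. Since $\mathbb Ee^{-sT}=1/\cosh\sqrt{2s}$,
$$\mathbb E\frac1T=\int_0^\infty\frac{ds}{\cosh\sqrt{2s}}=\int_0^\infty\frac{u\,du}{\cosh u}=2K.\tag{2}$$
Part (i), which holds at each $p$, corresponds in the limit to the smaller constant $1/\mathbb ET=1$.

By lemma 1, a fixed sample needs about $(\pi/2)\lambda^2$ respondents to attain the floor. As $p\to1$, the uninformed planner who uses $\delta^{**}$ thus needs on average only a fraction $2/\pi$ of what an informed planner needs with a fixed sample.

## 3 Summary and Outlook

Exact minimax regret under missing data does not require knowledge of the response rate, provided that the sample size may depend on the data. With a fixed sample, ignorance of $p$ costs regret of order $1/N$. With sequential sampling it costs no regret and, as $p\to1$, fewer than two additional nonrespondents on average.

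Some questions are left open. The constants in theorem 2 are far apart. The procedure $\delta^{**}$ is designed for the limit, and I do not know the most economical uniformly minimax procedures for moderate $p$. At $p=0.9$, for example, an informed planner needs 90 subjects, theorem 5(i) requires 100, and $\delta^*$ uses 190. Finally, the analysis requires that nonrespondents can be counted, which excludes studies of volunteers from a pool of unknown size.

## A Proofs

**Preliminaries** The gaps are i.i.d. copies of $G$, where $\Pr(G=g)=(1-p)p^g$. Hence
$$\mathbb EG=\lambda,\qquad\operatorname{Var}G=\lambda(1+\lambda),\qquad\mathbb E(1-\Delta)^G=\frac1{1+\lambda\Delta}\quad(0\le\Delta\le1).$$
Wald's identity gives $\mathbb En=p\,\mathbb E\tau$, so $(1-p)\mathbb E\tau=\mathbb En/\lambda$.

All lower bounds use the *symmetric states* $\mu_{11}=1-\mu_{01}=(1+\Delta)/2$. In these states a vote has mean $\Delta$ whichever treatment was assigned. Assignments and outcomes can be reconstructed from $U$ and the subjects' records in $\{+1,-1,\text{blank}\}$. Every procedure is therefore a randomized stopping and decision rule for i.i.d. records.

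The first auxiliary result shows that mistuning $\delta^c$ has only a quadratic cost.

**Lemma 6** *For $\Delta\in[0,1]$, the rule $\delta^c$ satisfies $1-e^{-c\Delta}\le h\le c\Delta$. Moreover,*
$$\overline R(\delta^c,p)\le\frac{1-p}2\left[1+(1-\lambda/c)^2\right].$$

*Proof.* If $c\le1$, then $h=c\Delta$ and the first claim is clear. For $c>1$, differentiating a binomial tail shows that the majority of $j$ votes has $h'(\Delta)=\beta_j(1-\Delta^2)^{(j-1)/2}$. Thus $\delta^c$ has
$$h'(\Delta)=(1-\Delta^2)^{(j-1)/2}\,[w_1+w_2(1-\Delta^2)],\qquad w_1,w_2\ge0,\quad w_1+w_2=c.$$
This is at most $c$, so $h\le c\Delta$. It is also log-concave, and hence so is $1-h(\Delta)=\int_\Delta^1h'$. The tangent to $\log(1-h)$ at zero gives $1-h\le e^{-c\Delta}$.

Since $h$ is odd, it suffices to bound (1) for $\Delta\ge0$. Put $v=\lambda/c$ and $x=c\Delta$. The first term in the maximum is at most $(1+vx)e^{-x}$. This is at most 1 if $v\le1$. If $v>1$, it is at most
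$$ve^{-(1-1/v)}\le\frac v{2-1/v}=1+\frac{(v-1)^2}{2v-1}\le1+(v-1)^2.$$
The second term is at most $(1-vh)(1+h)$, which is at most 1 if $v\ge1$. If $y\equiv1-v>0$, it equals $1+yh+yh^2-h^2\le1+2yh-h^2\le1+y^2$. ∎

Next consider a race to $b$, and let $\sigma_b$ be its duration. Reflecting a path that ends at $-b$ multiplies its probability by $((1+\Delta)/(1-\Delta))^b$, whatever its length. The winner is therefore independent of $\sigma_b$ and has mean
$$t_b\equiv\frac{(1+\Delta)^b-(1-\Delta)^b}{(1+\Delta)^b+(1-\Delta)^b}=\tanh(b\operatorname{artanh}\Delta).$$
The denominator is at least 2, and $\tanh$ is subadditive on $[0,\infty)$. So for $\Delta\in[0,1]$,
$$1-t_b\le(1-\Delta)^b,\qquad0\le t_b\le b\Delta.\tag{3}$$
By Wald's identities, $f_b\equiv\mathbb E\sigma_b$ equals $bt_b/\Delta$ if $\Delta\ne0$ and $b^2$ if $\Delta=0$. In particular, $f_b\le b^2$.

Call a random nonnegative integer $B$ *safe* if $\mathbb E\varphi(B)\le\mathbb E\varphi(G)$ for every nonnegative convex sequence $\varphi$. Both $\langle\lambda\rangle$ and the randomly rounded mean of a fixed number of gaps are safe. Indeed, $\mathbb E\varphi(\langle x\rangle)$ is the linear interpolation of $\varphi$ at $x$. It is convex in $x$, and Jensen's inequality applies.

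**Lemma 7** *Suppose that in every state with response rate $p$, a procedure has $h=\mathbb Et_B$ for some safe $B$. Then it attains the floor at $p$.*

*Proof.* Let $\Delta\ge0$. By (3),
$$1-h\le\mathbb E(1-\Delta)^G=\frac1{1+\lambda\Delta},\qquad0\le h\le\lambda\Delta.$$
Both terms in the maximum in (1) are thus at most 1. For $\Delta<0$ the terms exchange roles, because $t_b$ is odd in $\Delta$. ∎

The lower bounds require differentiation of expectations under unbounded stopping times. The next lemma is a sequential version of a standard argument (Ibragimov and Has'minskii 1981, chapter I).

**Lemma 8** *Let the records have positive probabilities that depend smoothly on a scalar $\theta$, with Fisher information $i$ per record at $\theta_0$. Let $W$ be determined by $U$ and the records up to $\tau$. Suppose that $\mathbb E_\theta\tau$ and $\mathbb E_\theta W^2$ are bounded near $\theta_0$. Then at $\theta_0$,*
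$$\frac d{d\theta}\mathbb E_\theta W=\mathbb E(W\Sigma),$$
*where $\Sigma$ is the sum of the first $\tau$ scores. Also, $\mathbb E\Sigma=0$ and $\mathbb E\Sigma^2=i\,\mathbb E\tau$.*

*Proof.* The last two claims are Wald's identities. Let $L_j$ be the likelihood ratio of $\theta$ against $\theta_0$ after $j$ records, and let $\rho\equiv\mathbb E\sqrt{L_1}$. Then $1-\rho\sim i(\theta-\theta_0)^2/8$.

The array $\sqrt{L_j}\,\mathbb I\{j<\tau\}$ has squared norm $\mathbb E_\theta\tau$ in $L^2$ of probability times counting measure. It is thus bounded and converges pointwise to $\mathbb I\{j<\tau\}$, so it converges weakly. Hence $\mathbb E\sum_{j<\tau}\sqrt{L_j}$ is finite and tends to $\mathbb E\tau$. Telescoping gives
$$1-\mathbb E\sqrt{L_\tau}=(1-\rho)\,\mathbb E\sum_{j<\tau}\sqrt{L_j}.$$

Put $Q_\theta\equiv(\sqrt{L_\tau}-1)/(\theta-\theta_0)$. Since $\mathbb EL_\tau=1$, it follows that $\mathbb EQ_\theta^2\to i\,\mathbb E\tau/4=\mathbb E(\Sigma/2)^2$. As $Q_\theta\to\Sigma/2$ almost surely, the convergence holds in $L^2$. Finally, $W(\sqrt{L_\tau}+1)$ is bounded in $L^2$ and converges almost surely, hence weakly, to $2W$. Therefore
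$$\frac{\mathbb E_\theta W-\mathbb EW}{\theta-\theta_0}=\mathbb E\big[Q_\theta W(\sqrt{L_\tau}+1)\big]\to\mathbb E(W\Sigma).\qquad∎$$

**Lemma 9** *Suppose that $\delta$ attains the floor at $p$ and that $C(\delta,p)<\infty$. In the symmetric state with $\Delta=0$, the margin $W\equiv DS$ satisfies*
$$\mathbb EW=\lambda,\qquad\mathbb En=\lambda^2+\operatorname{Var}W.$$

*Proof.* The score for $\Delta$ at zero is $S$. Applying lemma 8 to $D$ gives $h'(0)=\mathbb EW$. Both terms in the maximum in (1) are at most 1, which forces $h(0)=0$. Then $(1+\lambda\Delta)(1-h(\Delta))$ is maximized at zero, so $h'(0)=\lambda$. Wald's second identity gives $\mathbb EW^2=\mathbb ES^2=\mathbb En$. ∎

**Lemma 1** If $\lambda\le\beta_N$, apply lemma 6 with $c=\lambda$. Otherwise consider the majority of $N$ votes. For $\Delta\ge0$, the second term in (1) is at most 1, as in lemma 6. The first term equals 1 at zero and has derivative $\lambda-\beta_N>0$ there. Maximal regret therefore exceeds the floor and is attained at some $\Delta^*>0$ with $\mu_{10}-\mu_{00}=1$, as well as at the mirror image of this state.

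Take both states to be symmetric and give them equal prior probability. Blanks are uninformative, and the posterior favors the majority. The majority rule is thus Bayes in $\mathcal D_N$, and its Bayes regret equals its maximal regret. So it is minimax. ∎

**Theorem 2** *Part (i).* For each value of $M$, the rule $\delta^c$ that is selected satisfies
$$\overline R(\delta^c,p)-V_N(p)\le\frac{1-p}2\Big(1-\frac{\lambda M}N\Big)^2.\tag{4}$$
There are three cases.

- If $N/M<\beta_N$, use lemma 6 and $V_N\ge(1-p)/2$.
- If $N/M\ge\beta_N>\lambda$, use the same facts and $0\le1-\lambda/\beta_N\le1-\lambda M/N$.
- If $N/M\ge\beta_N$ and $\lambda\ge\beta_N$, the left side is zero by lemma 1.

Since $M$ is independent of the votes, $\overline R(\hat\delta,p)-V_N(p)$ is at most the expectation of the right side of (4). Now $M$ has mean $N/\lambda$ and variance $N(1-p)/p^2$. Hence $\mathbb E(1-\lambda M/N)^2=1/(N(1-p))$, which proves (i).

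*Part (iii).* We may assume that $\delta$ samples until the $N$th respondent, since it can ignore data. Write $\beta=\beta_N$. In the symmetric state with $\Delta=0$, define $s(p)\equiv\mathbb E(DS)$. Given $M$, all arrangements of the blanks are equally likely. So $\mathbb E(DS\mid M)$ does not depend on $p$, and it lies in $[-\beta,\beta]$. Consequently,
$$g(p)\equiv\beta-s(p)=p^N\sum_{j\ge0}w_j(1-p)^j,\qquad0\le w_j\le2\beta\binom{N+j-1}j.\tag{5}$$
Thus $s$ is bounded and analytic on $(0,1)$. By lemma 9, $s(p)=p/(1-p)$ wherever the floor is attained. If these points accumulated in $(0,1)$, the identity would hold on all of $(0,1)$, contradicting boundedness.

*Part (ii).* Let $\kappa\equiv N\sup_p\{\overline R(\delta,p)-V_N(p)\}$.

Step 1: I show that $s$ is close to $\lambda$ whenever $\lambda\le\beta$. In symmetric states,
$$h(\Delta)=\mathbb E_0\Big[D\prod_{j\le N}(1+\Delta X_j)\Big].$$
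Products of distinct sets of votes are orthonormal under $\mathbb E_0$. So for $N\Delta^2\le1$,
$$|h(\Delta)-h(0)-s\Delta|\le\big[(1+\Delta^2)^N-1-N\Delta^2\big]^{1/2}\le N\Delta^2.$$
Average the first term of (1) at $\Delta$ with the second term at $-\Delta$. Using $\lambda,|s|\le\sqrt N$,
$$\frac{2\overline R(\delta,p)}{1-p}\ge(1+\lambda\Delta)\Big(1-\frac{h(\Delta)-h(-\Delta)}2\Big)\ge1+(\lambda-s)\Delta-3N\Delta^2.$$
The choice $\Delta=(\lambda-s)/(6N)$ is permitted and makes the right side $1+(\lambda-s)^2/(12N)$. Since $V_N(p)=(1-p)/2$,
$$|s(p)-\lambda|\le\zeta\sqrt{1+\lambda},\qquad\zeta\equiv\sqrt{24\kappa}.\tag{6}$$

Step 2: I show that (5) prevents $\zeta$ from being small. Let $u=1+\beta$, and define three response rates $p_i=1-q_i$ by
$$1/q_1=u,\qquad1/q_2=u-\sqrt u,\qquad1/q_3=(\sqrt u-1)^2.$$
Their odds are $\beta$, $\beta-\sqrt u$, and $\beta-2\sqrt u+1$. By (6),
$$g(p_1)\le\zeta\sqrt u,\qquad g(p_2)\ge(1-\zeta)\sqrt u,\qquad g(p_3)\le(2+\zeta)\sqrt u.$$
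Because $q_2^2=q_1q_3$, the Cauchy–Schwarz inequality applied to (5) gives
$$g(p_2)^2\le g(p_1)\,g(p_3)\Big(\frac{p_2^2}{p_1p_3}\Big)^N.$$
Here $p_2^2-p_1p_3=1/(u(\sqrt u-1)^2)\sim\pi/(2N)$, so the last factor tends to $e^{\pi/2}<5$. For large $N$, either $\zeta>1$ or $(1-\zeta)^2\le5\zeta(2+\zeta)$. In both cases $\zeta>0.08$, and hence $\kappa>1/4000$. ∎

**Lemma 3** The race to $\langle\lambda\rangle$ attains the floor by lemma 7. It has $\mathbb En\le\mathbb E\langle\lambda\rangle^2=\lambda^2+r(1-r)$. Conversely, $W$ in lemma 9 is integer-valued with mean $\lambda$, so its variance is at least $r(1-r)$. Divide by $p$. ∎

**Theorem 4** The sum of votes cannot reach $\pm G$ before $G$ votes have been cast. Hence $\delta^*$ is a race to $G$, and $n=\sigma_G$. Since $G$ is safe and independent of the votes, lemma 7 applies at every $p$.

Furthermore, $\mathbb En=\mathbb Ef_G\le\mathbb EG^2=\lambda+2\lambda^2$, with equality at $\Delta=0$. Dividing by $p$ gives $(1+p)/(1-p)^2$. ∎

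**Theorem 5** Parts (i) and (ii) use only the symmetric states with $\Delta=0$.

*Part (i).* Put $x=\mathbb En$. The Fisher information on $\lambda$ in one record is $i=1/(\lambda(1+\lambda)^2)$, so $i\,\mathbb E\tau=x/(\lambda^2(1+\lambda))$. By lemma 9, $\mathbb EW=\lambda$ throughout the interval, and $\mathbb EW^2=x$ is locally bounded. Lemma 8 now yields Wolfowitz's (1947) information inequality,
$$1=\operatorname{Cov}(W,\Sigma)^2\le(x-\lambda^2)\frac x{\lambda^2(1+\lambda)}.$$
This is equivalent to $(x-\lambda(1+\lambda))(x+\lambda)\ge0$. Hence $\mathbb E\tau=x/p\ge(1+\lambda)^2$.

*Part (ii).* Suppose that $\limsup P(\delta,p)<\gamma<\infty$. Since $(1-p)C^*(p)=\lambda+O(1/\lambda)$, lemma 9 gives
$$\mathbb E_\lambda(W-\lambda)^2\le\gamma\lambda\quad\text{for all large }\lambda.\tag{7}$$
Fix $\zeta>0$. For large $\ell$, set $I=[\ell,\ell+\ell^{3/4}]$ and $b=\lceil(1+\zeta)\ell\rceil$. Extend the records beyond $\tau$, and let $F\equiv\{n\ge\sigma_b\}$.

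Step 1: The procedure rarely outlasts a race to $b$. The running sum of votes, stopped at $\tau$, is an $L^2$-bounded martingale. Also, $\big||S|-\lambda\big|\le|W-\lambda|$. Doob's inequality for the convex function $y\mapsto(|y|-\lambda)_+^2$ gives, uniformly in $\lambda\in I$,
$$\Pr{}_\lambda(F)\le\frac{\gamma\lambda}{(b-\lambda)^2}=O(1/\ell).$$
Let $W'=W$ outside $F$ and $W'=\ell$ on $F$. By (7), uniformly in $\lambda\in I$,
$$\mathbb E_\lambda(W'-\lambda)^2\le\gamma\lambda+\ell^{3/2}\Pr{}_\lambda(F)=(\gamma+o(1))\ell.\tag{8}$$

Step 2: Condition on $U$ and on the entire sequence of votes, whose joint law does not depend on $\lambda$. Let $J_j$ be the number of blanks between respondents $j-1$ and $j$. Then $\sigma_b$ is fixed, and $W'$ is a bounded function of $J_1,\dots,J_{\sigma_b}$. These variables are i.i.d. with $\Pr(J_1=j)=\lambda/(1+\lambda)^{j+1}$. Each has Fisher information $1/(\lambda^2(1+\lambda))\le\ell^{-3}$.

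The van Trees inequality (Gill and Levit 1995) applies to smooth priors that vanish at the ends of $I$. It bounds Bayes mean squared error below by the reciprocal of the sum of the average sample information and the prior's information. The squared cosine prior on $I$ has information $4\pi^2\ell^{-3/2}$. Apply the inequality conditionally, take expectations, and use (8):
$$\gamma+o(1)\ge\mathbb E\,\frac1{\sigma_b/\ell^2+4\pi^2\ell^{-1/2}}.$$
By Donsker's theorem, $\sigma_b/\ell^2$ converges in law to $(1+\zeta)^2T$. Fatou's lemma and (2) give $\gamma\ge2K/(1+\zeta)^2$. Let $\zeta\to0$.

*Part (iii).* Call $(m,G_1,\dots,G_m)$ the *pilot*. By the law of large numbers, $m$ is finite almost surely.

Step 1: Regret. Condition on the pilot and on $\sigma$. This fixes $a$ and $k$. Because $m$ is a stopping time for the gaps, $G_{m+1},\dots,G_{m+k}$ remain i.i.d. copies of $G$ and independent of the votes. So $B$ is conditionally safe, and conditionally
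$$\mathbb EB=\lambda,\qquad\frac{\lambda(1+\lambda)}k\le\operatorname{Var}B\le\frac{\lambda(1+\lambda)}k+\frac14.\tag{9}$$

The winner of the race to $a$ and the later votes are jointly independent of $\sigma$. Conditioning on $\sigma$ therefore changes neither the law of the winner nor that of the remaining duration when the race is extended to any $b\ge a$. The same holds for a new race. Thus $h=\mathbb Et_B$, and lemma 7 shows that $\delta^{**}$ is uniformly minimax.

Let $\nu\ge\sigma$ be the number of votes read. By the same argument, given the pilot,
$$\mathbb E\nu=f_a+\mathbb E[f_B-f_a\mathbb I\{B\ge a\}]=\mathbb Ef_B+f_a\Pr(B<a).\tag{10}$$
The number of respondents is
$$n=\max\{\nu,\Gamma_{m+k}\}\le\nu+(\Gamma_{m+k}-\sigma)_+.\tag{11}$$
It remains to show that $\sup_\Delta\mathbb En=\lambda^2+(2K+o(1))\lambda$. By symmetry, take $\Delta\ge0$.

Step 2: Inaccurate pilots are negligible. For $\lambda\ge1$ we have $\Pr(G\ge y)\le e^{-y/(2\lambda)}$. Bernstein's inequality therefore gives an absolute constant $c_0>0$ such that
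$$\Pr(|\Gamma_j-j\lambda|\ge yj\lambda)\le2e^{-c_0jy^2},\qquad0<y\le1.\tag{12}$$
Let $\eta=\lambda^{-1/6}$, and call the pilot *accurate* if $|m^2/\lambda-1|\le\eta$. For large $\lambda$, the other values $j$ of $m$ fall into three ranges.

- If $2\le j\le\lambda^{1/6}$, then $\Pr(m=j)\le\Pr(G\le j^3)^j\le(2j^3/\lambda)^j$. These bounds sum to $O(\lambda^{-2})$; for $j\ge4$, use $2j^3/\lambda\le2\lambda^{-1/2}$.
- If $j>\lambda^{1/6}$ and $j^2<(1-\eta)\lambda$, then $j(1-j^2/\lambda)^2\ge\lambda^{1/6}/4$. By (12), $\Pr(m=j)\le2e^{-c_0\lambda^{1/6}/4}$.
- If $j^2>(1+\eta)\lambda$, then $m=j$ implies $\Gamma_{j-1}>(j-1)^3\ge(j-1)(1+\eta/2)\lambda$. By (12), $\Pr(m=j)\le2e^{-c_0(j-1)\eta^2/4}$.

Summing gives $\mathbb E[(m^4+\lambda^2)\mathbb I\{\text{inaccurate}\}]=O(1)$.

Given any pilot, we have $\Gamma_m\le m^3$ and $\mathbb Ek\le m+m^2$. By (10), also $\mathbb E\nu\le\mathbb EG^2+m^4$. Thus the conditional expectation of $n$ is $O(m^4+\lambda^2)$. Inaccurate pilots therefore contribute $O(1)$ to $\mathbb En$, uniformly in $\Delta$.

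Step 3: Restarts and waiting for gaps. From now on, condition on an accurate pilot. The estimates in this step are uniform over such pilots and over $\Delta$. Since $\varepsilon\sim\lambda^{-1/8}$ and $\eta=o(\varepsilon)$, for large $\lambda$ we have
$$\tfrac34\lambda\le a\le(1-\tfrac\varepsilon2)\lambda,\qquad(1+\tfrac\varepsilon2)k\lambda\le2m^3+(1-\tfrac\varepsilon3)\sigma.$$
Also, $k\varepsilon^2\ge\sqrt m$. So (12) gives $\Pr(B<a)\le2e^{-c_0\sqrt m/4}$, and the last term of (10) is $o(1)$. Next,
$$(\Gamma_{m+k}-\sigma)_+\le\big(\Gamma_{m+k}-\Gamma_m-(1+\tfrac\varepsilon2)k\lambda\big)_++(3m^3-\varepsilon\sigma/3)_+.$$
Given $\sigma$, Cauchy–Schwarz and (12) bound the expectation of the first term by $\sqrt{2k\lambda(1+\lambda)}\,e^{-c_0k\varepsilon^2/8}$. This is $o(1)$ uniformly over $k\ge m$. Combining these bounds with (10) and (11),
$$\mathbb En\le\mathbb Ef_B+3m^3\Pr(\sigma<9m^{13/4})+o(1).\tag{13}$$

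Step 4: The main term. Take any sequence of values $\lambda\to\infty$, effects $\Delta$, and accurate pilots. Passing to a subsequence, assume that $\lambda\Delta\to x\in[0,\infty]$.

Suppose first that $x>0$. By (9) and $k\ge m$, $B/\lambda\to1$ in $L^2$. The variables $f_B/\lambda^2\le(B/\lambda)^2$ are thus uniformly integrable. They converge in probability to $\tanh(x)/x<1$, read as zero if $x=\infty$. As $m^3=o(\lambda^2)$, (13) gives $\mathbb En<\lambda^2$ eventually.

Now suppose that $x=0$. Eventually $\lambda\Delta\le1$, so the drift over $\lambda^2/4$ votes is at most $\lambda/4$. Since $a\ge3\lambda/4$, Hoeffding's maximal inequality gives
$$\Pr(\lambda^2/\sigma\ge z)\le2e^{-z/8},\qquad z\ge4.\tag{14}$$
Taking $z=\lambda^2/(9m^{13/4})\sim\lambda^{3/8}/9$ shows that the middle term of (13) is $o(1)$.

By Donsker's theorem, $\sigma/\lambda^2$ converges in law to $T$, and hence so does $k/\lambda$. Eventually $\lambda/k\le3\lambda^2/\sigma$, so (14) makes $\lambda/k$ uniformly integrable. By (2), $\mathbb E(\lambda/k)\to2K$. It follows from (9) and (13) that
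$$\mathbb En\le\mathbb EB^2+o(1)=\lambda^2+(2K+o(1))\lambda.$$

The sequence was arbitrary, so this upper bound holds uniformly over $\Delta$ and accurate pilots. By step 2, it holds unconditionally.

For the reverse inequality, take $\Delta=0$. By (9) and (10), unconditionally $\mathbb En\ge\mathbb EB^2\ge\lambda^2+\lambda\,\mathbb E(\lambda/k)$. The accurate pilots alone contribute $2K-o(1)$ to $\mathbb E(\lambda/k)$.

Hence $(1-p)C(\delta^{**},p)=\lambda+2K+o(1)$, whereas $(1-p)C^*(p)=\lambda+o(1)$. ∎
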